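\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{An Elementary Proof of the Advantage of Entangled Rules in Quantum Measurement Class Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum measurement class learning, a learner receives labeled copies of unknown quantum states and must choose a measurement that predicts the label of a fresh state. Das and Magner stated a separation for this problem in dimension $d$: at accuracy $\epsilon<c/d$, single-copy learning rules can require $\Omega(d^5)$ samples where an entangled rule needs $O(d^4)$. Their argument rests on the optimal upper and lower bounds for state tomography. We give a short, self-contained proof that uses neither. For the lower bound, we run gradient descent along the measurement outcomes and obtain one distribution that dominates the outcome law of every candidate state. For the upper bound, we test the candidates one after another on the same data. The proof covers every fixed success probability, and it allows the single-copy measurements to be chosen adaptively.
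\end{abstract}

\section{Introduction}

A learner whose data are quantum states has to decide how to measure them. It can measure each sample separately and combine the outcomes classically, or it can store the samples and measure them jointly. Joint measurements are harder to implement, so one wants to know how many samples they can save.

We study this question in quantum measurement class PAC learning~\cite{HPS}. Here every state comes with a binary label, and the goal is to select a measurement that predicts labels almost as well as the best one in a given class. The main theorem of Das and Magner~\cite[Theorem~1]{DM} asserts that joint measurements can save a factor of the Hilbert space dimension $d$, reducing the sample complexity from $\Omega(d^5)$ to $O(d^4)$.

We give an elementary proof of this theorem. The central observation is that a forecaster who does not know the state can predict the outcomes of single-copy measurements nearly as well as one who does. The outcomes therefore cannot distinguish many states.

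\subsection{Prior work}

\paragraph{The argument of Das and Magner}
In~\cite{DM}, the class-$0$ state is maximally mixed and the class-$1$ state is a perturbation of it of size $\gamma$. We use scenarios of the same form. Their upper bound invokes entangled tomography with $O(d^2/\epsilon^2)$ copies, which was obtained by representation theory~\cite{OW,HHJWY}. Their lower bound passes through a packing in diamond distance to the single-copy bound of Lowe and Nayak~\cite{LN}.

As we read it, that argument needs two repairs. The quoted lower bound is $\Omega(d^3/\gamma^2)$, but it is applied as $\Omega(d^3/\epsilon^2)$ with $\epsilon=\Theta(\gamma/d)$. Also, $O(d^2/\epsilon^2)$ gives $O(d^4)$ only when $\epsilon=\Omega(1/d)$. We avoid the first problem by staying in the Frobenius norm, which permits $\epsilon=\Theta(\gamma)$, and the second by finding an exact risk minimizer.

\paragraph{Lower bounds for single-copy measurements}
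The non-adaptive tomography bound is due to Haah et al.~\cite{HHJWY}. Its simplified proof in~\cite{LN} combines concentration for Haar-random unitaries, Haar integrals of a $\chi^2$-divergence, and Fano's inequality. Chen et al.~\cite{CHLLS} handled adaptive measurements by analyzing the posterior of a truncated Gaussian prior. Later proofs use average mutual information~\cite{ADLY}, or Fisher information together with a log-Sobolev~\cite{KLMR} or van Trees~\cite{NZ} inequality. Our Lemma~\ref{lem:domination} replaces these information estimates by a deterministic telescoping sum. It needs no prior on states and no isotropy of the packing.

\paragraph{Ideas that we borrow}
The telescoping sum is Zinkevich's analysis of online gradient descent~\cite{Zinkevich}. The equivalence between regret under logarithmic loss and domination by a single distribution is classical~\cite{Shtarkov}. Online prediction of quantum states under this loss was introduced in~\cite{LHL,ZAK}. Li and Tseng~\cite{LT} deduce regret lower bounds from tomography lower bounds. We instead deduce a sample lower bound from a regret \emph{upper} bound, and we know of no earlier single-copy lower bound proved in this way.

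It is known that $O(\log K)$ copies suffice to identify one of $K$ well-separated states~\cite{HW}. We use the sequential testing argument of Ettinger, H{\o}yer and Knill~\cite{EHK}; see also~\cite{Aaronson}. Packings of the orthogonal group of the size we need are also known~\cite{Szarek}. We derive one from Gram--Schmidt and the standard exponential moment bound for a maximum. Finally, inequality~\eqref{eq:risk} appears, up to normalization, as an intermediate step in the appendix of~\cite{DM}. We include proofs of all of these ingredients in the forms that we use.

\subsection{Our contributions}

\begin{enumerate}
\item We prove the $\Omega(d^5)$ versus $O(d^4)$ separation, with one scenario serving all $\epsilon<c/d$. The proof uses no tomography theorem, representation theory, Haar measure or entropy inequality.
\item The same proof covers adaptively chosen measurements. It also gives a separation of $\Omega(d^3/\epsilon^2)$ versus $O(d^2/\epsilon^2)$ for every $\epsilon$ below an absolute constant.
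\end{enumerate}

The second result of~\cite{DM}, a polynomial upper bound on the gap, is a separate statement and is not treated here.

\section{Main results}

\subsection{Preliminaries}

\subsubsection{Definitions and notation}
A state on $\mathbb{C}^d$ is a positive semidefinite matrix of trace one. A POVM is a finite or countable family $(M_x)$ of positive semidefinite matrices with sum $\Id$. On the state $\sigma$ it returns $x$ with probability $\Tr(M_x\sigma)$. We write $\langle X,Y\rangle=\Tr(X^\dagger Y)$, and $\|\cdot\|_F$ for the associated Frobenius norm.

We use two textbook facts. The first is Hoeffding's inequality~\cite{Hoeffding}: if $\bar X$ is the mean of $m$ independent Bernoulli$(p)$ variables and $s>0$, then each of the events $\bar X\ge p+s$ and $\bar X\le p-s$ has probability at most $e^{-2ms^2}$. The second is that Euclidean projection onto a closed convex set does not increase the distance to any point of that set.

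\subsubsection{PAC learning of POVM classes}
A \emph{learning scenario} consists of a class $\Hyp$ of two-outcome POVMs $h=(h_0,h_1)$ and a family of admissible distributions on pairs (state, label). The \emph{risk} of $h$ is the probability that its outcome on the state differs from the label.

A learning rule receives $m$ independent samples, reads the labels, measures the states, and outputs some $\hat h\in\Hyp$. It \emph{succeeds} if the risk of $\hat h$ is within $\epsilon$ of the infimum over $\Hyp$. Its \emph{$(\epsilon,\delta)$ sample complexity} is the least $m_0$ such that it succeeds with probability at least $1-\delta$ for every $m\ge m_0$ and every admissible distribution.

\begin{definition}[Single-copy and entangled rules]
\label{def:single}
A \emph{single-copy} rule applies one POVM to each sample in turn and computes $\hat h$ classically. Each POVM may depend on all the labels, on private randomness, and on earlier outcomes. An \emph{entangled} rule may measure the samples jointly.
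\end{definition}

The single-copy rules of~\cite{DM} apply several rounds of local instruments, chosen without reference to earlier outcomes. Any fixed number of such rounds composes to one POVM per sample, so these rules fall under Definition~\ref{def:single}. If the stopping time is unbounded, apply Proposition~\ref{prop:lower} below to the rule cut off at round $T$, and let $T\to\infty$.

\subsection{Main result: Separation between single-copy and entangled rules}

\begin{theorem}[Single-copy rules are suboptimal; stated in~\cite{DM}]
\label{thm:main}
For every $d\ge2$ there is a learning scenario on $\mathbb{C}^d$, whose hypothesis class consists of all two-outcome POVMs, with the following property. Fix any $\delta\in(0,1)$. As $d\to\infty$, uniformly over $0<\epsilon<1/(512d)$, every single-copy rule has $(\epsilon,\delta)$ sample complexity $\Omega(d^5)$, and some entangled rule has $(\epsilon,\delta)$ sample complexity $O(d^4)$.
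\end{theorem}

\emph{Remark:} The construction has a parameter $\gamma\in(0,1/2]$, and the theorem is the case $\gamma=1/d$. For any $\epsilon\le2^{-11}$, the choice $\gamma=1024\epsilon$ in Propositions~\ref{prop:upper} and~\ref{prop:lower} gives $\Omega(d^3/\epsilon^2)$ versus $O(d^2/\epsilon^2)$.

\section{Conclusions and discussion}

The separation comes from a count. In our scenario, learning means identifying one of $e^{\Theta(d^2)}$ perturbations of size $\gamma$ of the maximally mixed state. With $m$ samples, an entangled rule can identify one of $e^{\Omega(\gamma^2m)}$ well-separated candidates. A single-copy rule can handle at most $e^{O(\gamma\sqrt{dm})}$. Setting each exponent equal to $d^2$ gives $m=d^2/\gamma^2$ and $m=d^3/\gamma^2$, respectively.

Our entangled rule performs exponentially many tests. We have not attempted to reduce its running time or to optimize constants.

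\section{Proof of Theorem~\ref{thm:main}}

We construct the scenario, then prove the entangled upper bound (Proposition~\ref{prop:upper}) and the single-copy lower bound (Proposition~\ref{prop:lower}). Until the last subsection, $d=2n$ is even, $0<\gamma\le1/2$, and
\[
K:=\lceil e^{n^2/32}\rceil=\lceil e^{d^2/128}\rceil .
\]

\subsection{Preliminaries}

\begin{lemma}[Packing of orthogonal matrices]
\label{lem:packing}
There are real orthogonal $n\times n$ matrices $U_1,\dots,U_K$ with $\|U_j-U_k\|_F\ge\sqrt n/4$ for all $j\ne k$.
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_N$ be a maximal family with this separation; it is finite by compactness. Every orthogonal matrix is then within $\sqrt n/4$ of some $U_k$.

Let $Z$ be an $n\times n$ matrix of independent uniform signs, and apply Gram--Schmidt to its columns $z_1,\dots,z_n$. That is, let $w_i$ be the projection of $z_i$ onto $\{u_1,\dots,u_{i-1}\}^\perp$ and let $u_i=w_i/\|w_i\|$. If $w_i=0$, choose a unit vector $u_i$ in that subspace by a fixed rule. The subspace has dimension $n-i+1$ and is independent of $z_i$, so $\E\|w_i\|^2=n-i+1$. Since $\|w_i\|\le\sqrt n$, the orthogonal matrix $U$ with columns $u_i$ satisfies
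\[
\E\langle U,Z\rangle=\sum_{i=1}^n\E\|w_i\|\ge\sum_{i=1}^n\frac{n-i+1}{\sqrt n}\ge\frac{n^{3/2}}2 .
\]
As $\|Z\|_F=n$, replacing $U$ by the nearest $U_k$ changes $\langle U,Z\rangle$ by at most $n^{3/2}/4$. Hence $\E\max_k\langle U_k,Z\rangle\ge n^{3/2}/4$. With $\lambda=\sqrt n/4$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
\[
e^{n^2/16}\le\E\, e^{\lambda\max_k\langle U_k,Z\rangle}
\le\sum_{k=1}^N\prod_{a,b}\cosh\big(\lambda (U_k)_{ab}\big)
\le Ne^{\lambda^2n/2}=Ne^{n^2/32}.
\]
Thus $N\ge K$.
\end{proof}

\begin{definition}[The learning scenario]
For $1\le k\le K$, put
\[
A_k:=\begin{pmatrix}0&U_k\\U_k^{\mathsf T}&0\end{pmatrix},\qquad
\sigma_k:=\frac{\Id+\gamma A_k}{d},\qquad
h^{(k)}:=\Big(\frac{\Id-A_k}2,\ \frac{\Id+A_k}2\Big).
\]
The class $\Hyp$ contains all two-outcome POVMs, and the admissible distributions are $\Dist_1,\dots,\Dist_K$. Under $\Dist_k$ the label is a fair bit, and the state is $\Id/d$ for label $0$ and $\sigma_k$ for label $1$. We write $R_k$ for the risk under $\Dist_k$.
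\end{definition}

Each $A_k$ is Hermitian and traceless, with $A_k^2=\Id$. So $\sigma_k$ is a state and $h^{(k)}$ is a projective measurement. The next lemma is a short calculation, given in the appendix.

\begin{lemma}[Low risk identifies the distribution]
\label{lem:risk}
The minimum of $R_k$ is $R_*:=\frac12-\frac\gamma4$, and $h^{(k)}$ attains it. Moreover:
\begin{enumerate}
\item[(a)] $R_k(h^{(j)})\ge R_*+\gamma/128$ for $j\ne k$;
\item[(b)] the sets $\Hyp_k:=\{h: R_k(h)<R_*+\gamma/512\}$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\subsection{Sample complexity upper bound via sequential tests}

\begin{proposition}[Entangled upper bound]
\label{prop:upper}
If $m\ge2^{16}\gamma^{-2}\ln(2K/\delta)$, then there is an entangled rule that, under every $\Dist_k$, outputs the risk minimizer $h^{(k)}$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Store each label in a qubit. Under $\Dist_k$ the training set is then in the state
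\[
\omega_k=\Big(\tfrac12\proj0\otimes\Id/d+\tfrac12\proj1\otimes\sigma_k\Big)^{\otimes m}.
\]
On one sample, the projector $\proj0\otimes h^{(j)}_1+\proj1\otimes h^{(j)}_0$ represents an error by $h^{(j)}$. Let $L_j$ be the average of this projector over the $m$ samples. Measured in $\omega_k$, the observable $L_j$ is distributed as the mean of $m$ independent Bernoulli$(R_k(h^{(j)}))$ variables. Let $\Pi_j$ project onto the eigenspaces of $L_j$ with eigenvalue at most $R_*+\gamma/256$. Put $\beta=e^{-m(\gamma/256)^2}$. Lemma~\ref{lem:risk} and Hoeffding's inequality give
\begin{equation}
\label{eq:tests}
\Tr\big((\Id-\Pi_k)\omega_k\big)\le\beta^2,
\qquad \Tr(\Pi_j\omega_k)\le\beta^2\quad(j\ne k).
\end{equation}

The rule applies the two-outcome projective measurements $(\Pi_j,\Id-\Pi_j)$ to the same training set, in the order $j=1,\dots,K$. It outputs $h^{(j)}$ for the first $j$ that gives outcome $\Pi_j$, and an arbitrary hypothesis if there is none.

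Fix $k$. Let $B=\omega_k^{1/2}$, let $V_j=\Id-\Pi_j$ for $j<k$, and let $V_k=\Pi_k$. The rule stops at test $k$ with probability $a^2$, where $a=\|V_k\cdots V_1B\|_F$. We have $\|B\|_F=1$, and \eqref{eq:tests} says that $\|(\Id-V_j)B\|_F\le\beta$. Multiplying by a projector does not increase the Frobenius norm, so
\[
1-a\le\|B-V_k\cdots V_1B\|_F
=\Big\|\sum_{j=1}^kV_k\cdots V_{j+1}(\Id-V_j)B\Big\|_F\le K\beta .
\]
Therefore $a^2\ge2a-1\ge1-2K\beta\ge1-\delta$.
\end{proof}

\subsection{Lower bound for single-copy rules via gradient descent}

\begin{proposition}[Single-copy lower bound]
\label{prop:lower}
The output $\hat h$ of any single-copy rule with $m$ samples satisfies
\[
\sum_{k=1}^K\Pr\nolimits_{\Dist_k}\big[\hat h\in\Hyp_k\big]\le e^{2\gamma\sqrt{dm}} .
\]
\end{proposition}

The key is the following lemma. Let $\mathcal C$ be the set of states $\sigma$ with $(1-\gamma)\Id/d\preceq\sigma\preceq(1+\gamma)\Id/d$. This set is closed and convex, and it contains every $\sigma_k$.

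\begin{lemma}[One distribution dominates all outcome laws]
\label{lem:domination}
Fix a strategy that measures $r$ copies of a state one at a time, choosing each POVM as a function of the earlier outcomes. Let $P_\sigma$ be the law of the outcome string when the state is $\sigma$. There is a probability distribution $Q$ such that
\[
P_\sigma(x)\le e^{2\gamma\sqrt{dr}}\,Q(x)\qquad\text{for all strings $x$ and all }\sigma\in\mathcal C .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:domination}]
We may assume that $r\ge1$ and discard zero POVM elements. Given a string $x$, let $M_t$ be the POVM element observed at step $t$, so that $P_\sigma(x)=\prod_t\Tr(M_t\sigma)$. Put $\eta=\gamma/(2\sqrt{d^3r})$. Starting from $\tau_1=\Id/d$, define
\[
G_t=\frac{M_t}{\Tr(M_t\tau_t)},\qquad
\tau_{t+1}=\text{the point of $\mathcal C$ nearest to $\tau_t+\eta G_t$ in }\|\cdot\|_F .
\]
Each $\tau_t$ is a state determined by the outcomes before step $t$. Hence $Q(x):=\prod_t\Tr(M_t\tau_t)$ is a probability distribution: it is the outcome law when the strategy is handed $\tau_t$ at step $t$.

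Fix $\sigma\in\mathcal C$. Since $G_t\succeq0$, $\Tr(G_t\tau_t)=1$ and $\tau_t\succeq\Id/(2d)$, we have $\|G_t\|_F\le\Tr(G_t)\le2d$. Projecting onto $\mathcal C$ does not increase the distance to $\sigma$, so
\[
\|\tau_{t+1}-\sigma\|_F^2\le\|\tau_t+\eta G_t-\sigma\|_F^2
\le\|\tau_t-\sigma\|_F^2-2\eta\big(\Tr(G_t\sigma)-1\big)+4\eta^2d^2 .
\]
Sum over $t$. Using $\|\tau_1-\sigma\|_F^2\le\gamma^2/d$ and $\ln u\le u-1$, we obtain
\[
\ln\frac{P_\sigma(x)}{Q(x)}=\sum_{t=1}^r\ln\Tr(G_t\sigma)
\le\sum_{t=1}^r\big(\Tr(G_t\sigma)-1\big)
\le\frac{\gamma^2}{2\eta d}+2\eta d^2r=2\gamma\sqrt{dr}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Samples with label $0$ are in the known state $\Id/d$, so the rule can simulate their outcomes with its private randomness. Condition on that randomness and on the labels, whose joint law does not depend on $k$. What remains is a strategy as in Lemma~\ref{lem:domination}, acting on $r\le m$ copies of $\sigma_k$, and $\hat h$ is a function of its outcomes. Because the sets $\Hyp_k$ are disjoint,
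\[
\sum_kP_{\sigma_k}\big[\hat h\in\Hyp_k\big]
\le e^{2\gamma\sqrt{dm}}\sum_kQ\big[\hat h\in\Hyp_k\big]\le e^{2\gamma\sqrt{dm}} .
\]
Averaging over the labels and the randomness proves the claim.
\end{proof}

\subsection{Putting everything together}

Take $\gamma=1/d$ and fix $\delta\in(0,1)$. By Proposition~\ref{prop:upper}, an entangled rule finds an exact risk minimizer, with probability at least $1-\delta$, from $\lceil 2^{16}d^2\ln(2K/\delta)\rceil=O(d^4)$ samples. This bound does not depend on $\epsilon$.

If $\epsilon<1/(512d)$, then success under $\Dist_k$ implies $\hat h\in\Hyp_k$. Suppose that a single-copy rule with $m$ samples succeeds with probability at least $1-\delta$ under every $\Dist_k$. Proposition~\ref{prop:lower} gives $(1-\delta)K\le e^{2\sqrt{m/d}}$. Hence
\[
2\sqrt{m/d}\ge\frac{d^2}{128}-\ln\frac1{1-\delta},
\]
and so $m=\Omega(d^5)$.

For odd $d$, place the scenario on a subspace of dimension $d-1$, still with $\gamma=1/d$. Compressing a POVM to this subspace, or extending one from it, changes no outcome probability, so both bounds persist. This proves Theorem~\ref{thm:main}.\hfill$\square$

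\begin{thebibliography}{99}

\bibitem{HPS} M.~Heidari, A.~Padakandla, and W.~Szpankowski, ``A theoretical framework for learning from quantum data,'' in \emph{Proc. IEEE ISIT}, 2021.

\bibitem{DM} A.~P. Das and A.~Magner, ``Advantage of entangled learning rules in quantum measurement class learning,'' arXiv:2610.07328, 2026.

\bibitem{OW} R.~O'Donnell and J.~Wright, ``Efficient quantum tomography,'' in \emph{Proc. ACM STOC}, 2016.

\bibitem{HHJWY} J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu, and N.~Yu, ``Sample-optimal tomography of quantum states,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{LN} A.~Lowe and A.~Nayak, ``Lower bounds for learning quantum states with single-copy measurements,'' arXiv:2207.14438, 2022.

\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke, ``When does adaptivity help for quantum state learning?'' in \emph{Proc. IEEE FOCS}, 2023; arXiv:2206.05265.

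\bibitem{ADLY} J.~Acharya, A.~Dharmavarapu, Y.~Liu, and N.~Yu, ``Pauli measurements are not optimal for single-copy tomography,'' arXiv:2502.18170, 2025.

\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid, and M.~Radzihovsky, ``Tight lower bounds for state tomography with limited entanglement,'' arXiv:2609.05718, 2026.

\bibitem{NZ} A.~Nayak and X.~Zhou, ``Optimal low-rank quantum state tomography with bounded-sample joint measurements,'' arXiv:2609.10514, 2026.

\bibitem{Zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{Shtarkov} Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, 1987.

\bibitem{LHL} C.-M. Lin, Y.-M. Hsu, and Y.-H. Li, ``An online algorithm for maximum-likelihood quantum state tomography,'' arXiv:2012.15498.

\bibitem{ZAK} J.~Zimmert, N.~Agarwal, and S.~Kale, ``Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states,'' in \emph{Proc. COLT}, 2022.

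\bibitem{LT} Y.-H. Li and W.-F. Tseng, ``Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means,'' arXiv:2610.21273, 2026.

\bibitem{HW} A.~W. Harrow and A.~Winter, ``How many copies are needed for state discrimination?'' arXiv:quant-ph/0606131, 2006.

\bibitem{EHK} M.~Ettinger, P.~H{\o}yer, and E.~Knill, ``The quantum query complexity of the hidden subgroup problem is polynomial,'' \emph{Inf. Process. Lett.}, vol.~91, 2004.

\bibitem{Aaronson} S.~Aaronson, ``Shadow tomography of quantum states,'' in \emph{Proc. ACM STOC}, 2018.

\bibitem{Szarek} S.~J. Szarek, ``Nets of Grassmann manifold and orthogonal group,'' in \emph{Proc. Research Workshop on Banach Space Theory}, University of Iowa, 1982.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

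\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:risk}}

For $h\in\Hyp$ put $H=h_1-h_0$. Since $h_0+h_1=\Id$ and $\Tr(A_k)=0$,
\[
R_k(h)=\tfrac12\Tr(h_1/d)+\tfrac12\Tr(h_0\sigma_k)=\frac12-\frac{\gamma}{4d}\Tr(HA_k).
\]
Also $-\Id\preceq H\preceq\Id$, so $\|H\|_F^2\le d=\|A_k\|_F^2$. Therefore
\begin{equation}
\label{eq:risk}
R_k(h)-R_*=\frac{\gamma}{4d}\big(d-\Tr(HA_k)\big)\ge\frac{\gamma}{8d}\|H-A_k\|_F^2 .
\end{equation}
For $h=h^{(k)}$ we have $H=A_k$ and both sides vanish, so $h^{(k)}$ attains the minimum $R_*$.

By Lemma~\ref{lem:packing}, $\|A_j-A_k\|_F=\sqrt2\,\|U_j-U_k\|_F\ge\sqrt d/4$ for $j\ne k$. Taking $H=A_j$ in \eqref{eq:risk} gives (a). If $h\in\Hyp_k$, then \eqref{eq:risk} gives $\|H-A_k\|_F<\sqrt d/8$. By the triangle inequality this holds for at most one $k$, which proves (b).\hfill$\square$

\end{document}
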